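# ON THE LOSS OF QUADRATIC CONVERGENCE OF THE AUGMENTED LAGRANGIAN SQP METHOD AT A QUADRATIC CUSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box-constrained boundary control of the heat equation with a monotone nonlinear boundary condition is studied in planar domains with one outward cusp $|x_2|<x_1^m$, $m>1$. Coercivity of the reduced Hessian on $L^2$ is shown to imply strong regularity in $L^\infty$, for all data, if and only if $m\ne2$. For $m\ne2$, coercivity yields local quadratic convergence of the augmented Lagrangian SQP method. For $m=2$, a short time horizon and any prescribed penalty parameter, including zero, a Stefan–Boltzmann problem with constant data and coercive Hessian is constructed for which this fails. In an open dense set of directions, every sufficiently small nonzero initial error produces controls that converge only R-linearly in $L^2$ and do not converge in $L^\infty$.

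**Key words.** Augmented Lagrangian SQP method, strong regularity, two-norm discrepancy, Stefan–Boltzmann boundary condition, cuspidal domain, lower bound.

**AMS subject classifications.** 49M15, 49K40, 49K20

## 1. Introduction

We investigate the augmented Lagrangian SQP method (ALSQP method) for the problem

$$\text{(E)}\qquad\text{Minimize } f(y,u)=\frac12\|y(T)-y_T\|_{L^2(\Omega)}^2+\int_\Sigma\Big(\frac\kappa2u^2+a_uu-a_yy\Big)$$

subject to

$$\begin{aligned}&y_t-\Delta y=d\ \text{ in }Q=\Omega\times(0,T),\qquad y(0)=a\ \text{ in }\Omega,\\&\partial_\nu y+y+\varphi(y)=b+u,\qquad u_a\le u\le u_b\ \text{ on }\Sigma=\Gamma\times(0,T).\end{aligned}$$

Here $\Gamma=\partial\Omega$, $\kappa>0$, the bounds $u_a<u_b$ are real numbers, and the other data are bounded functions. The function $\varphi$ is nondecreasing and locally of class $C^{2,1}$. The Stefan–Boltzmann law corresponds to $\varphi(y)=|y|^3y$.

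Ito and Kunisch [11] analyzed ALSQP methods in Hilbert spaces. Arada, Raymond and Tröltzsch [1] developed a Banach space theory, with (E) on a $C^2$ domain as the application. They prove local quadratic convergence under two hypotheses: a second order sufficient condition (SSC) in $L^2$, and strong regularity in $L^\infty$ in the sense of Robinson [15].

In the usual applications, the first hypothesis implies the second. For parabolic equations this was proved by Tröltzsch [17], [18], who passes from $L^2$ to $L^\infty$ by successive gains of integrability. Quasilinear equations are treated by Hoppe and Neitzel [10]. Casas and Mateos [2], [3] obtain quadratic convergence of an SQP method in the control variable under a no-gap condition and strict complementarity, again using compactness and gains of integrability. For ordinary differential equations we refer to [7], [8]. Wachsmuth [19] showed that coercivity on a critical cone need not give stability, but the Hessian in his example is indefinite.

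We ask whether coercivity on the whole control space can fail to give fast convergence. We know of no earlier example of this kind for (E). In planar domains with one cusp $|x_2|<x_1^m$, the answer is as follows.

* If $m\ne2$, then (SSC) implies strong regularity and local quadratic convergence (Theorem 3.4). This includes arbitrarily sharp cusps.
* If $m=2$ and $T$ is small, there are Stefan–Boltzmann problems with constant data whose unique global solution satisfies (SSC) and has no active constraint, but is not strongly regular (Theorem 4.5).
* Given any bounded range of penalty parameters, one of these problems has the following property throughout that range. For all sufficiently small nonzero initial errors in generic directions, the error in the control is bounded above and below by geometric sequences in $L^2$, and it does not tend to zero in $L^\infty$ (Theorem 5.4).

Thus strong regularity cannot be dropped from the convergence theorem of [1], even if one asks only for superlinear convergence in $L^1$. The example also applies to the non-augmented SQP method.

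The following heuristic explains the exponent. Averaging across the cusp gives the model $-(x_1^my')'+y=u$. For $m=2$, its solution operator multiplies $x_1^{-\gamma}$ by $1/(1+\gamma(1-\gamma))$. Coercivity is decided at $\gamma=1/2$ and boundedness at $\gamma=0$. We choose the data so that the linearized optimality system has a resonance in between, at $\gamma=1/6$. The main work is to show that the nonlinear iteration keeps exciting this resonance.

Several tools are borrowed. Nazarov and Taskinen [14] showed that the Steklov spectrum ceases to be discrete for $m\ge2$. The difference between $m=2$ and $m>2$ is analogous to the dependence of $L^p$ spectra on exponential volume growth, studied by Davies, Simon and Taylor [6] and Sturm [16]. We also use weights in the manner of Combes and Thomas [4], De Giorgi's iteration [12], and dual singular functions as in the theory of corner domains [9].

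Section 2 fixes the setting, and Section 3 treats $m\ne2$. The example is constructed in Section 4, and the iteration is analyzed in Section 5.

## 2. General assumptions and optimality conditions

Throughout, $m>1$ and $\Omega\subset\mathbb R^2$ is a bounded domain whose boundary is of class $C^\infty$ except at the origin. For some $r_0\in(0,1)$, it coincides with $\{x_1>0,\ |x_2|<x_1^m\}$ in a neighbourhood of $[-r_0,r_0]^2$.

**Notation.** For $r\le r_0$ put $\Omega_r=\{0<x_1<r,\ |x_2|<x_1^m\}$. Let $\xi=x_1$ in $\overline{\Omega}_{r_0}$ and $\xi=r_0$ elsewhere, and set $\ell=\xi^{m/2}$. Fix a smooth function $0\le\chi\le1$ which vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. For $r<r_0/2$ put $\chi_r=\chi(\xi/r)$. We write $\|\cdot\|_q$ for the norm of $L^q(\Sigma)$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Sigma)$.

As is usual for Robin problems in rough domains (compare [5]), the energy space is
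$$H=\{y\in H^1(\Omega): y|_\Gamma\in L^2(\Gamma)\},\qquad\|y\|_H^2=\|y\|_{H^1(\Omega)}^2+\|y\|_{L^2(\Gamma)}^2 .$$
Let $c\in L^\infty(\Sigma)$, $c\ge1$. By Lions' theorem [13, Chapter III], the problem
$$y_t-\Delta y=F,\qquad\partial_\nu y+cy=g,\qquad y(0)=y^0\tag{2.1}$$
has a unique weak solution in $L^2(0,T;H)\cap H^1(0,T;H^*)$, and
$$\|y\|_{\mathcal E}:=\max_t\|y(t)\|_{L^2(\Omega)}+\|y\|_{L^2(0,T;H)}\le C\big(\|F\|_{L^2(0,T;H^*)}+\|g\|_2+\|y^0\|_{L^2(\Omega)}\big).\tag{2.2}$$
Testing with the negative part of $y$ gives the comparison principle. In particular,
$$\|y\|_{L^\infty(Q)}\le\max\{\|g\|_\infty,\|y^0\|_{L^\infty(\Omega)}\}+T\|F\|_{L^\infty(Q)}.\tag{2.3}$$
The same facts hold for the backward problem, obtained by reversing time.

**LEMMA 2.1.**

(i) *Functions vanishing near the origin are dense in $H$.*

(ii) $\|y/\ell\|_{L^2(\Omega)}\le C\|y\|_H$ *for all $y\in H$.*

(iii) *For real $\gamma$, the harmonic function $h_\gamma=\operatorname{Re}(x_1+ix_2)^\gamma$ satisfies, near the tip,*
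$$h_\gamma=x_1^\gamma\big(1+O(x_1^{2m-2})\big),\qquad\partial_\nu h_\gamma=-\gamma(\gamma+m-1)x_1^{\gamma+m-2}+O(x_1^{\gamma+3m-4}).$$

*Proof.* Bounded functions are dense by truncation, and $\int_\Omega|\nabla\chi_r|^2\le Cr^{m-1}$. This gives (i). For (ii), divide
$$\int_{-x_1^m}^{x_1^m}y^2\,dx_2\le Cx_1^m\,y(x_1,x_1^m)^2+Cx_1^{2m}\int_{-x_1^m}^{x_1^m}|\partial_2y|^2\,dx_2$$
by $x_1^m$ and integrate. Assertion (iii) follows from the binomial series, since the outer normal is a positive multiple of $(-mx_1^{m-1},\pm1)$. ∎

Let $(\bar y,\bar u)$ be admissible for (E), states being always understood to be bounded. Put $\bar c=1+\varphi'(\bar y)$. The optimality system consists of the state equation and
$$\begin{gathered}-\bar p_t-\Delta\bar p=0,\qquad\partial_\nu\bar p+\bar c\bar p=-a_y,\qquad\bar p(T)=\bar y(T)-y_T,\\ \bar u=P\big(-(\bar p+a_u)/\kappa\big),\end{gathered}\tag{2.4}$$
where $P$ is the projection onto $[u_a,u_b]$.

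For $v\in L^2(\Sigma)$, let $\eta_v$ solve (2.1) with $c=\bar c$, $F=0$, $g=v$ and $y^0=0$. Let $\pi_v$ solve the backward problem with $c=\bar c$, $F=0$, $g=\bar p\varphi''(\bar y)\eta_v$ and $\pi_v(T)=-\eta_v(T)$. Put $Kv=\pi_v|_\Sigma$. The second order condition of [1], for directions generated by boundary controls, takes the following form.

**(SSC)** There is $\delta>0$ such that, for all $v\in L^2(\Sigma)$,
$$\kappa\|v\|_2^2-\langle Kv,v\rangle=\kappa\|v\|_2^2+\|\eta_v(T)\|_{L^2(\Omega)}^2-\int_\Sigma\bar p\varphi''(\bar y)\eta_v^2\ \ge\ \delta\|v\|_2^2 .$$

Linearize the state and adjoint equations at $(\bar y,\bar u,\bar p)$. Add bounded perturbations to their distributed, boundary, initial and terminal data, and to $a_u$. *Strong regularity* means that, for small perturbations, the resulting system has a unique solution near $(\bar y,\bar u,\bar p)$, and that this solution is a Lipschitz function of the perturbation. All norms here are $L^\infty$ norms. The graph norms used in [1] are then controlled through the equations.

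The ALSQP method of [1, Theorem 5.1] with penalty parameter $\alpha$ uses only the boundary values $w_n=(y_n,p_n,z_n)\in L^\infty(\Sigma)^3$ of the current iterate. In our sign convention, $p_n|_\Sigma$ is the multiplier called $\lambda_n$ there. Put
$$q_n=-\varphi''(y_n)\big(p_n+\alpha(z_n-\varphi(y_n))\big).$$
The pair $(y_{n+1},u_{n+1})$ minimizes $f(y,u)+\frac12\int_\Sigma q_n(y-y_n)^2$ under the constraints of (E), with $\varphi$ linearized at $y_n$. The adjoint state $p_{n+1}$ solves the backward heat equation with terminal value $y_{n+1}(T)-y_T$. On $\Sigma$ we have
$$\begin{aligned}&z_{n+1}=\varphi(y_n)+\varphi'(y_n)(y_{n+1}-y_n),\\&\partial_\nu y_{n+1}+y_{n+1}+z_{n+1}=b+u_{n+1},\\&\partial_\nu p_{n+1}+(1+\varphi'(y_n))p_{n+1}=-a_y+q_n(y_{n+1}-y_n),\\&u_{n+1}=P\big(-(p_{n+1}+a_u)/\kappa\big).\end{aligned}\tag{2.5}$$
We allow any real $\alpha$; the SQP method is the case $\alpha=0$. We write $\bar w=(\bar y,\bar p,\varphi(\bar y))$.

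## 3. Cusps of order $m\ne2$

In this section $(\bar y,\bar u,\bar p)$ solves the optimality system and satisfies (SSC).

For $m>2$, fix $r_1<r_0/2$ with $r_1^{m/2}\le r_1/2$. Given $\xi_*\in(0,r_1]$ and $t_*\in(0,T]$, put $\ell_*=\xi_*^{m/2}$ and define the cell
$$Z=\{(x,t)\in\Omega\times\mathbb R:\ |\xi-\xi_*|<\ell_*,\ 0<t_*-t<\ell_*^2\}.$$
Let $Z_\Gamma$ be the corresponding part of $\Gamma\times\mathbb R$, and let $Z'$ be the cell with $\ell_*/2$ in place of $\ell_*$. Extending $v$ and $\eta_v$ by zero for $t<0$, set
$$N_Z(v)^2=\ell_*^{-5}\int_Z\eta_v^2+\ell_*^{-3}\int_{Z_\Gamma}(\eta_v^2+v^2).$$

**LEMMA 3.1.** *Let $v\in L^\infty(\Sigma)$.*

(i) *For every $r\in(0,r_0)$, we have $\eta_v^2\le C_r\|v\|_\infty\|v\|_2$ in $(\Omega\setminus\Omega_r)\times(0,T)$.*

(ii) *If $m>2$, then $\eta_v^2\le C\|v\|_\infty N_Z(v)$ in $Z'$, with $C$ independent of the cell.*

*Proof.* We begin with (ii) and write $\eta=\eta_v$. Let $\vartheta=(\eta-L')^+$ with $L'\ge0$. Let $\theta(x_1,t)\in[0,1]$ be a cutoff which vanishes at the two ends and at the initial time of $Z$. Test the equation with $\theta^2\vartheta$ and discard the nonnegative Robin term. This gives
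$$\sup_{t\le t_*}\int_\Omega(\theta\vartheta)^2+\int_Z|\nabla(\theta\vartheta)|^2\le C\int_Z(|\theta_t|+|\nabla\theta|^2)\vartheta^2+C\int_{Z_\Gamma}|v|\theta^2\vartheta.\tag{3.1}$$

Introduce the variables
$$X_1=(x_1-\xi_*)/\ell_*,\qquad X_2=x_2/x_1^m,\qquad t'=(t-t_*)/\ell_*^2.$$
The cell becomes $(-1,1)^2\times(-1,0)$. Uniformly in the cell, we have $dx\simeq\ell_*^3\,dX$, $dS\simeq\ell_*\,dX_1$ and $|\nabla_X\cdot|\le C\ell_*|\nabla_x\cdot|$. Hence (3.1) also holds in the new variables, with a uniform constant.

In these variables we take Lebesgue norms with respect to the sum of the volume and lateral surface measures. On a planar Lipschitz domain $D$, the trace and Ladyzhenskaya inequalities give
$$\int_D|y|^3+\int_{\partial D}|y|^3\le C\|y\|_{L^2(D)}\|y\|_{H^1(D)}^2.$$
So the left side of (3.1) controls $\|\theta\vartheta\|_{L^3}^2$.

Choose cylinders $Z_j$ decreasing from $Z$ to $Z'$, and cutoffs between consecutive cylinders with $|\partial_{t'}\theta_j|+|\nabla\theta_j|^2\le C4^j$. For a positive $L\ge\|v\|_{L^4(Z_\Gamma)}$ put
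$$\vartheta_j=\big(\eta-L(1-2^{-j})\big)^+,\qquad\beta_j=L^{-1}\|\vartheta_j\|_{L^3(Z_j)}.$$
The part of $Z_j$ where $\vartheta_{j+1}>0$ has measure at most $8^{j+1}\beta_j^3$. By (3.1) and Hölder's inequality,
$$\beta_{j+1}^2\le C8^j\big(\beta_j^3+\beta_j^{9/4}\big).$$
Thus $\beta_j\to0$ whenever $\beta_0$ is below a fixed constant. The same argument applies to $-\eta$, so
$$|\eta|\le C\big(\|\eta\|_{L^4(Z)}+\|v\|_{L^4(Z_\Gamma)}\big)\quad\text{in }Z'.$$
Since $|\eta|\le\|v\|_\infty$ by (2.3), interpolation between $L^2$ and $L^\infty$ proves (ii).

For (i), run the same iteration, without rescaling, on the Lipschitz domain $\Omega\setminus\overline\Omega_{r/2}$ with cutoffs depending only on $\xi$. Then use (2.2). ∎

If $u^i=P(g^i/\kappa)$ for $i=1,2$, then $\kappa(u^1-u^2)^2\le(u^1-u^2)(g^1-g^2)$. We therefore study pairs $v,g\in L^\infty(\Sigma)$ satisfying
$$\kappa v^2\le v\,(Kv+g)\quad\text{a.e. on }\Sigma.\tag{3.2}$$

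**LEMMA 3.2.** *If $m>2$, then (3.2) implies $N_Z(v)\le C\|g\|_\infty$, with $C$ independent of the cell.*

*Proof.* Put $\sigma=\xi^{1-m/2}$ and $\sigma_*=\xi_*^{1-m/2}$. For $\beta,\iota\in(0,1)$ define
$$W_0=\frac{e^{-\beta|\sigma-\sigma_*|}}{1+\beta|t-t_*|/\ell^2},\qquad W=\max\{W_0,\iota\},\qquad\Phi=\log W.$$
The function $W$ is Lipschitz, and it is constant near the tip. Differentiation gives
$$\ell|\nabla\Phi|+\ell^2|\Phi_t|\le o_\beta:=\frac m2\beta+m\sup_{0<\xi\le r_0}\xi^{m/2-1}\min\{1,\beta T\xi^{-m}\}.$$
Because $m>2$, we have $o_\beta\to0$ as $\beta\to0$.

The function $Y=W\eta_v$ solves the same problem as $\eta_{Wv}$, with the additional source
$$F(t):\ \psi\mapsto\int_\Omega\big((\Phi_t+|\nabla\Phi|^2)Y\psi+Y\nabla\Phi\cdot\nabla\psi-\psi\nabla\Phi\cdot\nabla Y\big).$$
For small $\beta$, Lemma 2.1(ii) gives $\|F\|_{L^2(0,T;H^*)}\le Co_\beta\|Y\|_{\mathcal E}$. By (2.2) and absorption,
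$$\|W\eta_v\|_{\mathcal E}\le C\|Wv\|_2,\qquad\|W\eta_v-\eta_{Wv}\|_{\mathcal E}\le Co_\beta\|Wv\|_2 .$$
The same computation for the backward equation gives
$$\|W\pi_v-\pi_{Wv}\|_{\mathcal E}\le Co_\beta\|W\pi_v\|_{\mathcal E}+C\|W\eta_v-\eta_{Wv}\|_{\mathcal E}.$$
Consequently $\|WKv-K(Wv)\|_2\le Co_\beta\|Wv\|_2$.

Multiply (3.2) by $W^2$, integrate, and apply (SSC) to $Wv$. This yields $(\delta-Co_\beta)\|Wv\|_2\le\|Wg\|_2$. Now fix a small $\beta$, independent of the cell, and let $\iota\to0$. Using Lemma 2.1(ii) again, we find
$$\|W_0v\|_2+\|W_0\eta_v\|_2+\|W_0\eta_v/\ell\|_{L^2(Q)}\le C\|W_0\|_2\|g\|_\infty.\tag{3.3}$$

Along the cusp, $dS\le C\ell\,|d\sigma|$. Since $\sigma\ge1$, we also have
$$\ell/\ell_*=(\sigma_*/\sigma)^{m/(m-2)}\le(1+|\sigma-\sigma_*|)^{m/(m-2)}.$$
Integrating first in time, we obtain
$$\|W_0\|_2^2\le C\int_\Gamma\ell^2e^{-2\beta|\sigma-\sigma_*|}\,dS\le C\ell_*^3+Ce^{-2\beta\sigma_*}\le C\ell_*^3 .$$
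On the cell, $W_0\ge1/C$ and $\ell\simeq\ell_*$. The claim follows from (3.3). ∎

**LEMMA 3.3.** *If $m\ne2$, then (3.2) implies $\|v\|_\infty\le C\|g\|_\infty$.*

*Proof.* By (SSC), (3.2) and (2.3),
$$\|v\|_2\le C\|g\|_\infty,\qquad\kappa\|v\|_\infty\le C\|\eta_v\|_{L^\infty(Q)}+\|g\|_\infty.\tag{3.4}$$
If $m>2$, the two preceding lemmas give $\|\eta_v\|^2_{L^\infty(Q)}\le C\|v\|_\infty\|g\|_\infty$. Young's inequality finishes the proof in this case.

Let $m<2$, and put $\gamma=2-m$. For small $r$, Lemma 2.1(iii) gives $h_\gamma\le2r^\gamma$ in $\Omega_r$ and $-\partial_\nu h_\gamma\ge\gamma/2$ on its curved sides. Let $M$ be the essential supremum of $|\eta_v|$ over $(\Omega\setminus\Omega_{r/2})\times(0,T)$. The harmonic function
$$B=M+\frac2\gamma\|v\|_\infty(2r^\gamma-h_\gamma)$$
satisfies $B\ge M$ in $\Omega_r$ and $\partial_\nu B+\bar cB\ge\|v\|_\infty$ on the curved sides.

Test with $(\pm\eta_v-B)^+$, extended by zero outside $\Omega_r$. Green's formula for $B$ is justified by Lemma 2.1(i). We obtain $|\eta_v|\le B$ in $\Omega_r\times(0,T)$. Together with Lemma 3.1(i), this gives
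$$\|\eta_v\|_{L^\infty(Q)}\le Cr^\gamma\|v\|_\infty+C_r\big(\|v\|_\infty\|g\|_\infty\big)^{1/2}.$$
Insert this in (3.4) and fix $r$ small. ∎

**THEOREM 3.4.** *Let $m\ne2$, and let a solution of the optimality system satisfy (SSC). Then the system is strongly regular at this solution. For every $\alpha\in\mathbb R$ and every $w_0$ sufficiently close to $\bar w$, the ALSQP method is well defined, converges to $\bar w$, and satisfies*
$$\|u_{n+1}-\bar u\|_\infty+\|w_{n+1}-\bar w\|_\infty\le C_\alpha\|w_n-\bar w\|_\infty^2 .$$

*Proof.* After elimination of $y$ and $p$, the perturbed linearized system reads
$$u=P\big((K(u-\bar u)-\bar p-a_u+g)/\kappa\big).$$
By (2.3), $g\in L^\infty(\Sigma)$ is a bounded linear function of the perturbation. The equation characterizes the minimizer of a strongly convex quadratic functional over the box, so it has exactly one solution. Differences of solutions satisfy (3.2). Lemma 3.3 and (2.3) now give strong regularity.

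Let $E=\|w_n-\bar w\|_\infty$ be small. Then $\varphi'(y_n)=\varphi'(\bar y)+O(E)$ and $q_n=-\bar p\varphi''(\bar y)+O(E)$. By (2.2) and (SSC), the subproblem is strongly convex.

Put $v=u_{n+1}-\bar u$, $\eta=y_{n+1}-\bar y$ and $\pi=\bar p-p_{n+1}$. Taylor expansion in (2.5) shows that $\eta$ and $\pi$ solve the system defining $\eta_v$ and $\pi_v$, up to boundary terms bounded by
$$e:=C_\alpha E\,(E+\|\eta\|_\infty+\|\pi\|_\infty).$$
Hence $\pi=Kv+g$ on $\Sigma$ with $\|g\|_\infty\le Ce$, and (3.2) holds. Lemma 3.3 and (2.3) give $\|v\|_\infty+\|\eta\|_\infty+\|\pi\|_\infty\le Ce$. For small $E$, absorption shows that this sum is $O(E^2)$. The first line of (2.5) gives the same bound for $z_{n+1}-\varphi(\bar y)$. The result follows by induction. ∎

## 4. Example: Stefan–Boltzmann radiation at a quadratic cusp

From now on $m=2$. Lemma 2.1(iii) becomes
$$\partial_\nu h_{-\gamma}=\gamma(1-\gamma)h_{-\gamma}+O(x_1^{2-\gamma}).\tag{4.1}$$

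### 4.1. The data and the second order condition

**LEMMA 4.1.** *There are $T_0>0$ and functions $\zeta_i\simeq\xi^{-i/5}$, $i=1,2$, with the following property. Put $[y]_i=\operatorname{ess\,sup}|y|/\zeta_i$, taken over the domain of $y$. If $T\le T_0$ and $F=0$, the solution of (2.1) satisfies*
$$[y]_i\le\tfrac78[g]_i+2[y^0]_i.\tag{4.2}$$
*If also $y^0=0$, then*
$$\|y\|_2\le\tfrac78\|g\|_2.\tag{4.3}$$
*These estimates hold for every bounded $c\ge1$, and also for the backward problem.*

*Proof.* For $\gamma=i/5$, the quotient $\partial_\nu h_{-\gamma}/h_{-\gamma}$ tends to $\gamma(1-\gamma)\ge0.16$ at the tip. Extend $h_{-\gamma}$ from a neighbourhood of the tip to a positive smooth function on $\overline\Omega\setminus\{0\}$. The quotient exceeds $0.15$ outside a compact subset $\Gamma'$ of $\Gamma\setminus\{0\}$.

Let $\theta\ge0$ be a smooth cutoff which equals $1$ on $\Gamma'$ and is supported close to $\Gamma'$. Multiplication by $\exp(-N\theta\operatorname{dist}(\cdot,\Gamma))$ adds $N\theta$ to the quotient. For large $N$ we obtain $\zeta_i$ and a number $\lambda>0$ with
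$$\partial_\nu\zeta_i\ge0.15\,\zeta_i,\qquad|\Delta\zeta_i|\le\lambda\zeta_i .$$
Since $\gamma<1/2$, we have $\zeta_i\in H$ and $\partial_\nu\zeta_i\in L^2(\Gamma)$. By Lemma 2.1(i), the function $([g]_i/1.15+[y^0]_i)e^{\lambda t}\zeta_i$ is therefore a weak supersolution for $\pm y$. This proves (4.2) if $e^{\lambda T_0}=1.15\cdot\frac78$, a number greater than $1$.

For (4.3) we use Schur's test. The operator $S:g\mapsto y|_\Sigma$ is positive, and its adjoint is the solution operator of the backward problem. By (4.2), both $S\zeta_1$ and $S^*\zeta_1$ are at most $\frac78\zeta_1$. For bounded $g$, positivity gives $(Sg)^2\le S\zeta_1\cdot S(g^2/\zeta_1)$. Therefore
$$\|Sg\|_2^2\le\tfrac78\langle S^*\zeta_1,g^2/\zeta_1\rangle\le(\tfrac78)^2\|g\|_2^2 .$$
Density completes the proof. ∎

Fix $T\in(0,T_0]$. For small $\varepsilon>0$ put
$$\bar c=1+4\varepsilon^3,\qquad s=\bar c+\frac5{36},\qquad k=s^2,\qquad\bar p=\frac k{12\varepsilon^3}.$$
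Let $(\mathrm E_\varepsilon)$ be problem (E) with $\varphi(y)=|y|^3y$ and the constant data
$$\begin{gathered}\kappa=1/\varepsilon,\qquad u_b=-u_a=\varepsilon^2,\qquad d=0,\qquad a=\varepsilon,\qquad b=\varepsilon+\varepsilon^4,\\y_T=\varepsilon-\bar p,\qquad a_y=-\bar c\bar p,\qquad a_u=-\bar p .\end{gathered}$$

In the rest of the paper, constants $C,C_j$ depend only on $\Omega$ and $T$, and $\varepsilon$ is small in terms of these constants. Since $\frac78s\to\frac{287}{288}$ as $\varepsilon\to0$, we may assume
$$(\tfrac78)^2(k+C\varepsilon)\le0.999,\qquad k<\tfrac32.\tag{4.4}$$

**LEMMA 4.2.** *The constants $\bar y=\varepsilon$, $\bar u=0$ and $\bar p$ solve the optimality system of $(\mathrm E_\varepsilon)$ and satisfy (SSC). The pair $(\bar y,\bar u)$ is the unique global solution.*

*Proof.* The optimality system is checked by substitution. Since $\bar p\varphi''(\bar y)=\kappa k$, estimates (4.3) and (4.4) give (SSC) with $\delta=\kappa/1000$.

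For any admissible $(y,u)$, the difference $y-\bar y$ solves (2.1) with $F=0$, $y^0=0$, $g=u$ and some bounded $c\ge1$. Hence $|y-\bar y|\le\varepsilon^2$ and $\|y-\bar y\|_2\le\frac78\|u\|_2$. Testing its equation with the constant $\bar p$ gives
$$\begin{aligned}f(y,u)-f(\bar y,\bar u)&=\tfrac12\|y(T)-\bar y\|^2_{L^2(\Omega)}+\tfrac\kappa2\|u\|_2^2-\bar p\int_\Sigma\big(\varphi(y)-\varphi(\bar y)-\varphi'(\bar y)(y-\bar y)\big)\\&\ge\tfrac\kappa2\big(1-(\tfrac78)^2k(1+\varepsilon)^2\big)\|u\|_2^2 .\end{aligned}$$
The coefficient is positive by (4.4). ∎

### 4.2. A compatibility condition for bounded solutions

We use the scaled errors defined by
$$y=\varepsilon(1+\eta),\qquad p=\bar p-\pi,\qquad u=\varepsilon v.\tag{4.5}$$
With boundary residuals $R$ and $R'$, the linearized state and adjoint equations become
$$\begin{aligned}\eta_t-\Delta\eta&=0,&\partial_\nu\eta+\bar c\eta&=v+R,&\eta(0)&=0,\\-\pi_t-\Delta\pi&=0,&\partial_\nu\pi+\bar c\pi&=k\eta+R',&\pi(T)&=-\varepsilon\eta(T).\end{aligned}\tag{4.6}$$
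The projection formula becomes $v=P_{[-\varepsilon,\varepsilon]}\pi$.

By (4.2),
$$[\eta]_i\le\tfrac78([v]_i+[R]_i),\qquad[\pi]_i\le(\tfrac78k+2\varepsilon)[\eta]_i+\tfrac78[R']_i.$$
In view of (4.4), solutions with $|v|\le|\pi|$ and finite weighted norms satisfy
$$[\eta]_i+[\pi]_i\le C\big([R]_i+[R']_i\big),\qquad i=1,2.\tag{4.7}$$
The same estimates show that $v\mapsto\pi|_\Sigma$ is a contraction in $[\cdot]_2$. So, if $[R]_2+[R']_2<\infty$, the system (4.6) with $v=\pi$ has a unique solution of finite norm $[\cdot]_2$. We denote it by $G(R,R')$. It is linear in $(R,R')$, but it need not be a bounded function.

Fix a nonzero $\theta\in C_c^\infty(0,T)$ with $\theta\ge0$, and put
$$\psi=\theta(t)\,(1-\chi_{r_0/3})\,h_{-5/6}\ \ge0,\qquad\Psi(y)=\int_\Sigma\psi y,$$
$$l_\pm(y)=\int_Qy\,(\Delta\psi\pm\psi_t)+\int_\Sigma y\,\big(\tfrac5{36}\psi-\partial_\nu\psi\big).$$
The function $\psi$ is integrable on $\Sigma$. Moreover, $\Delta\psi$ is bounded, $|\psi_t|\le C\xi^{-5/6}$, and $\frac5{36}\psi-\partial_\nu\psi$ is bounded by (4.1). Since $\xi^{-4/5}$ is integrable on $\Gamma$ and $\xi^{-4/5-5/6}$ is integrable on $\Omega$,
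$$|l_\pm(y)|\le C[y]_2,\qquad|l_\pm(y^2)|\le C[y]_2^2.\tag{4.8}$$

**LEMMA 4.3.** *Let $y$ be a bounded weak solution of the homogeneous forward $(+)$ or backward $(-)$ heat equation, with $\partial_\nu y+\bar cy=g\in L^\infty(\Sigma)$. Then*
$$s\Psi(y)=\Psi(g)+l_\pm(y),\tag{4.9}$$
$$\Psi(y^2)\le\Psi(g^2)+C[y]_2^2.\tag{4.10}$$

*Proof.* Test with $\chi_r\psi$ and move all derivatives to the test function. The volume terms containing derivatives of $\chi_r$ have size $O(r^{-2-5/6})$ on a set of area $O(r^3)$. On the cusp we have $|\nu_1|\le2x_1$, so $|\partial_\nu\chi_r|\le C$. The corresponding boundary term thus has size $O(r^{-5/6})$ on a set of length $O(r)$. Because $y$ is bounded, these terms contribute $O(r^{1/6})$. Letting $r\to0$ gives (4.9).

Next test with $2y\chi_r\psi$ and discard the term $2\int_Q\chi_r\psi|\nabla y|^2$. The same passage to the limit gives
$$(2\bar c+\tfrac5{36})\Psi(y^2)\le2\Psi(gy)+l_\pm(y^2).$$
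Now use $2gy\le g^2+y^2$ and (4.8). ∎

Put $l(\eta,\pi)=s\,l_+(\eta)+l_-(\pi)$. We define a bounded linear functional on $L^\infty(\Sigma)^2$ by
$$\Theta(R,R')=\Psi(sR+R')+l\big(G(R,R')\big).$$

**LEMMA 4.4.**

(i) *If $v$, $R$ and $R'$ are bounded, the solution of (4.6) satisfies*
$$s\Psi(\pi-v)=\Psi(sR+R')+l(\eta,\pi).\tag{4.11}$$

(ii) *Let $j_r=(1-\chi_r)^2$, and let $\beta,\beta'$ be numbers with $s\beta+\beta'\ne0$. Then $\Theta(\beta j_r,\beta'j_r)\ne0$ for all small $r$.*

*Proof.* The solution is bounded by (2.3). Thus (4.9) gives
$$s\Psi(\eta)=\Psi(v+R)+l_+(\eta),\qquad s\Psi(\pi)=s^2\Psi(\eta)+\Psi(R')+l_-(\pi).$$
Eliminating $\Psi(\eta)$ proves (i).

For (ii), we have $\Psi(j_r)\ge r^{1/6}/C$, whereas $[j_r]_2\le Cr^{2/5}$. By (4.7) and (4.8), the first term in $\Theta$ dominates as $r\to0$. ∎

**THEOREM 4.5.** *Let $m=2$ and $0<T\le T_0$. For all sufficiently small $\varepsilon$, the solution of $(\mathrm E_\varepsilon)$ satisfies (SSC) but is not strongly regular. More precisely, there is a smooth function $j$ such that, for every $\tau\ne0$, the linearized optimality system with $a_y+\tau j$ in place of $a_y$ has a unique solution, and its control satisfies $\|u-\bar u\|_\infty=u_b$.*

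*Proof.* Lemma 4.2 gives (SSC), and hence existence and uniqueness. Choose $j=j_r$ with $\Theta(0,j)\ne0$. The perturbed system is (4.6) with $R=0$, $R'=\tau j$ and $v=P_{[-\varepsilon,\varepsilon]}\pi$.

Suppose that $\|v\|_\infty<\varepsilon$. Then $v=\pi$ on $\Sigma$, so $(\eta,\pi)=G(0,\tau j)$. Now (4.11) gives $\tau\Theta(0,j)=0$, a contradiction. ∎

## 5. The augmented Lagrangian method for the example

### 5.1. Upper estimates

Let $|\alpha|\le\varepsilon^{-7}$. Define $\eta_n,\pi_n,v_n$ from the iterates by (4.5). On $\Sigma$ put
$$\rho_n=\varepsilon^{-4}(\varphi(y_n)-z_n),\qquad e_n=|\eta_n|+|\pi_n|.$$
As long as $|\eta_n|<1$, substitution in (2.5) shows that $(\eta_{n+1},\pi_{n+1},v_{n+1})$ solves (4.6), with $v_{n+1}=P_{[-\varepsilon,\varepsilon]}\pi_{n+1}$ and the residuals
$$\begin{aligned}R_n={}&\varepsilon^3(6\eta_n^2+8\eta_n^3+3\eta_n^4)-4\varepsilon^3\big((1+\eta_n)^3-1\big)\eta_{n+1},\\R_n'={}&-k\eta_n^2-\tfrac23k\eta_n^3+k(2\eta_n+\eta_n^2)\eta_{n+1}-4\varepsilon^3\big((1+\eta_n)^3-1\big)\pi_{n+1}\\&-12(1+\eta_n)^2(\varepsilon^3\pi_n+\alpha\varepsilon^7\rho_n)(\eta_{n+1}-\eta_n).\end{aligned}\tag{5.1}$$
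For $n\ge1$ set
$$A_n=[\eta_n]_1+[\pi_n]_1,\qquad B_n=[\eta_n]_2+[\pi_n]_2,\qquad D_n=A_n^2+B_{n+1},$$
where the weighted norms are taken over $Q$.

**LEMMA 5.1.** *Suppose that the bounds*
$$\|\eta_n\|_\infty\le2\varepsilon,\qquad\|\pi_n\|_\infty\le4\varepsilon,\qquad\|\rho_n\|_\infty\le\varepsilon\tag{5.2}$$
*hold for $n=0$. Then all subproblems are strongly convex, and (5.2) holds for every $n$. Moreover, $A_1+B_1\le C\|e_0+|\rho_0|\|_\infty^2$, and for $n\ge1$,*
$$A_{n+1}\le C\varepsilon A_n,\qquad B_{n+1}\le C\big(A_n^2+\|e_{n-1}\|_\infty^2B_n\big),\qquad D_{n+1}\le C\varepsilon^2D_n.\tag{5.3}$$

*Proof.* Assume (5.2) for some $n$. Then
$$-q_n/\kappa=(1+\eta_n)^2(k-12\varepsilon^3\pi_n-12\alpha\varepsilon^7\rho_n)\le k+C\varepsilon.$$
By (4.3) and (4.4), the subproblem is strongly convex. Its state and adjoint state are bounded by (2.3). From (5.1) we read off
$$|R_n|+|R_n'+k\eta_n^2|\le C\big(\varepsilon e_n^2+e_ne_{n+1}+|\rho_n|(e_n+e_{n+1})\big),\tag{5.4}$$
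$$|R_n|+|R_n'|\le C(e_n+|\rho_n|)(e_n+e_{n+1}).\tag{5.5}$$

With $E=\varepsilon+\|e_{n+1}\|_\infty$, estimate (2.3) gives
$$\|\eta_{n+1}\|_{L^\infty(Q)}\le\varepsilon+C\varepsilon E,\qquad\|\pi_{n+1}\|_{L^\infty(Q)}\le\tfrac32\|\eta_{n+1}\|_{L^\infty(Q)}+C\varepsilon E.$$
For small $\varepsilon$, these imply the first two bounds in (5.2) for $n+1$. The update of $z$ and Taylor's formula give
$$|\rho_{n+1}|\le C(e_{n+1}^2+e_n^2),\tag{5.6}$$
which implies the third.

Finally, insert (5.5) in (4.7). The terms containing $e_{n+1}$ have a coefficient at most $C\varepsilon$ and can be absorbed. Hence
$$[\eta_{n+1}]_i+[\pi_{n+1}]_i\le C\big[(e_n+|\rho_n|)e_n\big]_i .$$
The remaining claims follow from this estimate, (5.2), (5.6) and $\zeta_1^2\simeq\zeta_2$. ∎

### 5.2. Lower estimates

For $n\ge1$ put $\mu_n=\pi_n-v_n$. This is the scaled multiplier of the control constraints. Define
$$I_n=\Psi(e_n^2),\qquad M_n=\Psi(|\mu_n|),\qquad N_n=\Psi\big((e_{n-1}+|\rho_{n-1}|)^2e_{n-1}^2\big)+B_n^2+B_{n+1}.$$
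The projection formula gives
$$|\mu_n|=(|\pi_n|-\varepsilon)^+\le\frac{\pi_n^2}{4\varepsilon},\qquad\text{hence}\quad M_n\le\frac{I_n}{4\varepsilon}.\tag{5.7}$$

The next lemma bounds the current error by the following one, up to the remainder $N_n$. It rests on the fixed sign of the leading residual $-k\eta_n^2$.

**LEMMA 5.2.** *Under the assumption of Lemma 5.1, there is $C_1\ge1$ such that, for all $n\ge1$,*
$$I_n\le C_1\big(\Psi(v_n^2)+N_n\big),\qquad I_n\le C_1\big(M_{n+1}+I_{n+1}+N_n\big).\tag{5.8}$$

*Proof.* By (5.5), we have $\Psi(R_{n-1}^2+R_{n-1}'^{\,2})\le C(N_n+\varepsilon^2I_n)$. Applying (4.10) to $\eta_n$ and $\pi_n$ therefore gives
$$\Psi(\eta_n^2)\le C\big(\Psi(v_n^2)+N_n+\varepsilon^2I_n\big),\qquad\Psi(\pi_n^2)\le C\big(\Psi(\eta_n^2)+N_n+\varepsilon^2I_n\big).$$
After absorption we obtain the first inequality in (5.8), and also
$$I_n\le C\big(\Psi(\eta_n^2)+N_n\big).\tag{5.9}$$

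Now apply (4.11) to the step from $n$ to $n+1$. By (5.4), (5.6) and (4.8),
$$\begin{aligned}k\Psi(\eta_n^2)&\le sM_{n+1}+C\Psi\big(\varepsilon e_n^2+e_ne_{n+1}+e_{n-1}^2(e_n+e_{n+1})\big)+CB_{n+1}\\&\le sM_{n+1}+C\Big(\varepsilon I_n+\sqrt{I_nI_{n+1}}+\sqrt{N_nI_n}+\sqrt{N_nI_{n+1}}+N_n\Big).\end{aligned}$$
Insert this in (5.9) and absorb the terms containing $I_n$ by Young's inequality. ∎

We next examine the first step. Let $w_0=\bar w+\tau\omega$, where $\omega=(\omega_y,\omega_p,\omega_z)\in L^\infty(\Sigma)^3$. Constants in $O(\cdot)$ may now depend on $\varepsilon$, $\alpha$ and $\omega$. We have
$$(\eta_0,\pi_0,\rho_0)=\tau(\hat\eta,\hat\pi,\hat\rho)+O(\tau^2),$$
where $\hat\eta=\omega_y/\varepsilon$, $\hat\pi=-\omega_p$ and $\hat\rho=4\hat\eta-\varepsilon^{-4}\omega_z$. Define
$$\hat R=6\varepsilon^3\hat\eta^2,\qquad\hat R'=-k\hat\eta^2+12(\varepsilon^3\hat\pi+\alpha\varepsilon^7\hat\rho)\hat\eta,\qquad\mathcal Q(\omega)=\Theta(\hat R,\hat R').$$

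**LEMMA 5.3.** *The set $\{\omega:\mathcal Q(\omega)\ne0\}$ is open and dense in $L^\infty(\Sigma)^3$, and it contains traces of smooth functions. If $\mathcal Q(\omega)\ne0$, then for all sufficiently small $\tau\ne0$,*
$$M_1\ge\tfrac12|\mathcal Q(\omega)|\,\tau^2,\qquad N_1+D_1=O(\tau^4).$$

*Proof.* The function $\mathcal Q$ is a continuous quadratic form. By Lemma 4.4(ii), it does not vanish for $\hat\eta=1-\chi_r$, $\hat\pi=\hat\rho=0$ and small $r$. The zero set of a nonzero continuous quadratic form is closed and has empty interior. This proves the first statement.

For small $\tau$, Lemma 5.1 applies and gives $A_1+B_1=O(\tau^2)$ and $B_2=O(\tau^4)$. Hence $N_1+D_1=O(\tau^4)$.

By (5.1), we have pointwise on $\Sigma$
$$(R_0,R_0')=\tau^2(\hat R,\hat R')+O(|\tau|^3+|\tau|e_1).$$
By (5.7), $[\mu_1]_2=O(A_1^2)=O(\tau^4)$. Since $v_1=\pi_1-\mu_1$, it follows that
$$(\eta_1,\pi_1)=G(R_0-\mu_1,R_0')=\tau^2G(\hat R,\hat R')+O(|\tau|^3)\quad\text{in the norm }[\cdot]_2 .$$

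Because $\frac56+\frac34\cdot\frac15<1$, the function $\psi\zeta_1^{3/4}$ is integrable on $\Sigma$. As $e_n\le1$, this gives
$$I_n\le\Psi(e_n)\le\Psi(e_n^{3/4})\le CA_n^{3/4}\qquad(n\ge1).\tag{5.10}$$
In particular, $\Psi(e_1)=O(|\tau|^{3/2})$. Inserting these expansions in (4.11) yields
$$s\Psi(\mu_1)=\tau^2\mathcal Q(\omega)+O(|\tau|^{5/2}).$$
The bound for $M_1$ follows because $s<2$. ∎

**THEOREM 5.4.** *Let $m=2$ and $0<T\le T_0$. There are $\varepsilon_0>0$ and $C_0\ge1$, depending only on $\Omega$ and $T$ and satisfying $C_0\varepsilon_0<1$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $|\alpha|\le\varepsilon^{-7}$.*

*Let $\omega$ belong to the open dense set $\{\mathcal Q\ne0\}$, and let $\tau\ne0$ be sufficiently small, depending on $\varepsilon$, $\alpha$ and $\omega$. Then the ALSQP method for $(\mathrm E_\varepsilon)$, started at $\bar w+\tau\omega$, is well defined, all its subproblems are strongly convex, and:*

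(i) *There is $\gamma>0$, independent of $n$, such that for all $n\ge1$,*
$$\|u_n-\bar u\|_2\le(C_0\varepsilon)^n,\qquad\|u_n-\bar u\|_1\ge\gamma\,(\varepsilon/C_0)^{7n}.$$

(ii) *The equality $\|u_n-\bar u\|_\infty=u_b$ holds for $n=1$ and for infinitely many $n$.*

*Proof.* Well-posedness and strong convexity follow from Lemma 5.1.

*Step 1. The remainders stay negligible.* We show by induction that
$$N_n+D_n\le\frac{I_n}{2C_1}\qquad(n\ge1).\tag{5.11}$$
By Lemma 5.3 and (5.7), we have $I_1\ge2\varepsilon|\mathcal Q(\omega)|\tau^2$, while $N_1+D_1=O(\tau^4)$. So (5.11) holds for $n=1$ if $\tau$ is small. We may also assume $D_1\le\varepsilon^2$. Then $D_n\le\varepsilon^2$ for all $n$ by (5.3).

Assume (5.11) for some $n$. From (5.8) and (5.7) we obtain
$$I_n\le2C_1(M_{n+1}+I_{n+1})\le\frac{C_1}\varepsilon I_{n+1}.\tag{5.12}$$
By (5.2), (5.3) and the definition of $N_{n+1}$,
$$N_{n+1}+D_{n+1}\le C\varepsilon^2I_n+D_n^2+2D_{n+1}\le C_2\varepsilon^2I_n\le C_1C_2\,\varepsilon I_{n+1}.$$
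This proves (5.11) for $n+1$, provided that $2C_1^2C_2\varepsilon\le1$. In particular, (5.12) holds for every $n\ge1$, and
$$I_n\ge(\varepsilon/C_1)^{n-1}I_1>0.\tag{5.13}$$

*Step 2. Proof of (i).* We have $|v_n|\le|\pi_n|$, $\zeta_1\in L^2(\Sigma)$ and $A_1\le1$. Thus (5.3) gives
$$\|u_n-\bar u\|_2\le C\varepsilon A_n\le(C_0\varepsilon)^n .$$
For the lower bound, (5.8) and (5.11) give $I_n\le2C_1\Psi(v_n^2)$. Since $\psi\in L^{7/6}(\Sigma)$ and $|v_n|\le1$, Hölder's inequality yields
$$\Psi(v_n^2)\le\Psi(|v_n|^{1/7})\le\|\psi\|_{7/6}\,\|v_n\|_1^{1/7}.$$
Combining this with (5.13) proves (i), if $C_0\ge C_1$.

*Step 3. Proof of (ii).* If $M_n>0$, then $|u_n|=u_b$ on a set of positive measure. Lemma 5.3 gives $M_1>0$.

Suppose that $M_n=0$ for all large $n$. The first inequality in (5.12) then gives $I_{n+1}\ge I_n/(2C_1)>0$ for all large $n$. On the other hand, (5.10) and (5.3) give $I_n\le C(C\varepsilon)^{3(n-1)/4}$. These bounds are incompatible once $(C\varepsilon_0)^{3/4}<1/(2C_1)$. ∎

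**REMARK 5.5.** The lower bound in (i) excludes Q- and R-superlinear convergence in every $L^q(\Sigma)$, $1\le q\le\infty$. Since $\mathcal Q$ does not vanish on all smooth directions, the directions covered by the theorem are also open and dense in $C^j(\overline Q)^3$ for every $j$. Thus smoothness of the starting point does not restore fast convergence.

**REMARK 5.6.** A single problem $(\mathrm E_\varepsilon)$ covers all penalty parameters with $|\alpha|\le\varepsilon^{-7}$. We make no claim about larger $\alpha$ for that fixed problem, or about discretized versions of the method.
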